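# Is Noise-Induced Polysemanticity Really Incidental? The Optimal Codes of a Noisy Autoencoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise in the hidden layer of a ReLU autoencoder can produce polysemantic neurons even when every feature could have a neuron of its own. Lecomte et al. call this *incidental*. We ask whether a perfect optimizer would avoid it. For $n$ features and noise level $\sigma$, the answer depends on the load $s=(n-1)\sigma$, and it reverses as $s$ grows. Under bipolar noise with $1<s\le10^3$, we determine all global minimizers as $n\to\infty$, at every width $m\ge n$. Each is a centered one-hot code without a single collision. For $10^4\le s\ll\sqrt n$, the same noise forces a constant fraction of the features to stop being one-hot. At widths close to $n$, every near-optimal code is then extensively polysemantic. This second phase exists for every symmetric finite-variance noise except the Gaussian. Both phases are governed by the mean absolute noise along each encoding. The kurtosis mechanism proposed earlier does not sparsify on its own: its effect is small and has the opposite sign.

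## 1 Introduction

Polysemantic neurons respond to several unrelated features. They are usually explained by a shortage of neurons (Elhage et al., 2022; Scherlis et al., 2022), and recent rigorous work treats that regime (Basu Roy Chowdhury and Weiner, 2026; Ivanitskiy et al., 2026). Lecomte et al. (2023) showed that such neurons also appear when there is no shortage, under either $l_1$ regularization or hidden noise.

In their $l_1$ model the word "incidental" is easy to justify. Two features can share a neuron with opposite signs, and this *benign collision* leaves the loss unchanged. In their noise model the optimal codes were not identified. So we do not know whether polysemanticity there is harmless, a failure of training, or what the loss asks for.

Other work links noise to sparsity in networks with a hidden nonlinearity (Poole et al., 2014; Bricken et al., 2023). Here the hidden layer is linear. As in independent component analysis (Comon, 1994), only non-Gaussianity can single out the neurons.

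### 1.1 A tradeoff that changes sign

Noise can switch on the output of a feature that is absent. A network without biases defends against this by placing its encodings at obtuse angles. But $n$ unit vectors cannot have an average inner product below $-1/(n-1)$. The natural parameter is therefore the ratio of the noise to this margin, $s=(n-1)\sigma$. We show that

- at moderate load, bipolar noise selects an essentially unique monosemantic code, and polysemanticity raises the loss;
- at high load, any non-Gaussian noise makes it profitable to encode identical features in different ways, and at widths near $n$ it is monosemanticity that raises the loss.

This quantifies, in their noise model, the performance–polysemanticity tradeoff that Lecomte et al. ask about. Sections 2 and 3 treat the two regimes, and Section 4 compares our mechanism with theirs. The main text gives intuition and statements. The proofs are in the appendices.

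## 2 Monosemanticity from moderate noise

### 2.1 Network and data

We use the model of Lecomte et al. (2023, Section 3). There are $n$ features and $m\ge n$ neurons, and feature $j$ is encoded by the row $W_j$ of $W\in\mathbb R^{n\times m}$. On input $e_i$ the network outputs $\mathrm{ReLU}(W(W_i+\sigma\zeta))$. The coordinates of $\zeta$ are independent, with a fixed symmetric law $\mathcal D$ of variance 1. The noise is *bipolar* if $\zeta_k=\pm1$.

Write $z_+=\max(z,0)$ and $G_{ij}=W_i\cdot W_j$. The expected squared error is

$$
\mathcal L(W)=\sum_j\underbrace{\mathbb E\big(1-(G_{jj}+\sigma W_j\cdot\zeta)_+\big)^2}_{B_j\text{ (feature benefit)}}+\sum_{i\ne j}\underbrace{\mathbb E\,(G_{ij}+\sigma W_j\cdot\zeta)_+^2}_{I_{ij}\text{ (interference)}} .
$$

We set

$$
s=(n-1)\sigma,\qquad \tau=1/s,\qquad \ell(W)=\frac{\mathcal L(W)}{n(n-1)\sigma^2}.
$$

Let $f_1,\dots,f_m$ be the basis of neurons. Write $W_j=r_ju_j$ with $r_j\ge0$ and $\|u_j\|=1$, and let $p_j$ be a vector $\pm f_k$ nearest to $u_j$. We measure polysemanticity by

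$$
\Pi(W)=\sum_{k}\Big(\sum_jW_{jk}^2-\max_jW_{jk}^2\Big).
$$

This is the squared Frobenius distance to the codes in which each neuron serves at most one feature. For a one-hot code with benign collisions, it is the number of polysemantic neurons.

### 2.2 Possible solutions

Take bipolar noise and a fixed $s>1$.

- The code $W_j=f_j$ has $\ell\to\frac12$.
- Adding a benign collision improves that code slightly, since it removes two interference terms.
- The *centered* code $W_j=f_j-\frac1n\sum_{i\le n}f_i$ is a regular simplex and has $\ell\to\frac12(1-\tau)^2$.

Simplices are classical optima for objectives that depend only on inner products (Rankin, 1955). Our loss also depends on how each encoding sits relative to the neurons.

### 2.3 Two forces

For a unit vector $u$, define its *mean absolute noise* $a(u)=\mathbb E|u\cdot\zeta|$, and put $a_j=a(u_j)$. By symmetry,

$$
\phi_u(t):=\mathbb E(t+u\cdot\zeta)_+^2=\tfrac12+a(u)\,t+O(t^2).
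$$

So for unit encodings, the first-order part of the interference is proportional to

$$
\sum_{i\ne j}a_jG_{ij}=\underbrace{-\sum_ja_j}_{\text{alignment}}+\underbrace{\Big(\sum_iW_i\Big)\cdot\Big(\sum_ja_jW_j\Big)}_{\text{splitting}} .
$$

The alignment term rewards large $a_j$. For bipolar noise, $a$ is largest exactly at the one-hot vectors.

The splitting term is nonnegative when all the $a_j$ agree. When they differ it can be negative, of order $n^2\sigma$ if the inner products have order $\sigma$. The two terms thus have a ratio of order $s$, which suggests that alignment wins until $s$ is large.

### 2.4 The centered code wins

**Theorem 1.** *Let the noise be bipolar, fix $s\in(1,1000]$, and let $n\to\infty$ with any widths $m\ge n$.*

*(a) For every sequence of global minimizers, the vectors $p_1,\dots,p_n$ eventually lie on distinct neurons, and*
$$
\sum_{j=1}^n\Big\|W_j-\Big(p_j-\frac1n\sum_{i=1}^np_i\Big)\Big\|^2\longrightarrow0 .
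$$

*(b) There are $c,C>0$, depending only on $s$, such that for large $n$ every $W$ satisfies*
$$
\mathcal L(W)-\min\mathcal L\ \ge\ \sigma\,\big(c\,\Pi(W)-C\big).
$$

The sum in (a) is not divided by $n$. It therefore excludes even one exceptional feature, and it identifies the small weights as well as the large ones.

Lecomte et al. describe two effects in a small trained network (their Figure 6). Each neuron has small weights opposite in sign to its main weight, and one feature is stuck across many neurons. In the regime of Theorem 1, the first effect belongs to the optimum and the second does not.

## 3 Another incentive for polysemanticity: strong noise

### 3.1 A code that builds its own bias

Under bipolar noise, encode half of the features by one-hot vectors, which have $a=1$. Encode the rest in pairs, as $(f_k\pm f_l)/\sqrt2$, which have $a=1/\sqrt2$. Now push the two groups in opposite directions along a shared vector, pushing the second group a little farther.

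Each group then gives the other a negative bias. This creates positive overlaps within the groups, but the largest overlaps fall on the features that are least sensitive to them. The net gain is a constant fraction of the loss, while giving up alignment costs only a fraction $O(1/s)$.

### 3.2 Only Gaussian noise escapes

**Theorem 2.** *Let $\mathcal D$ be non-Gaussian. There are $s_1,c>0$ such that, for large $n$, all $m\ge n$ and all $s\in[s_1,c\sqrt n]$, every $W$ with $\mathcal L(W)\le(1+c)\min\mathcal L$ satisfies the following.*

*(a) The numbers $a_1,\dots,a_n$ have empirical variance at least $c$, and $\frac1n\sum_j\|u_j\|_4^4\le1-c$.*

*(b) The encodings share a direction: $\|W\|_{\mathrm{op}}^2\ge cs$.*

*(c) If $m\le(1+c)n$, then $\Pi(W)\ge cn$.*

*For bipolar noise one can take $s_1=10^4$. For Gaussian noise no such constants exist.*

The polysemanticity in (c) is not an accident of initialization. There is a neuron for every feature, yet using the neurons that way loses a constant factor.

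## 4 Comparing mean absolute noise and kurtosis

Lecomte et al. attribute sparsification to negative excess kurtosis $\kappa=\mathbb E\zeta_1^4-3$. They assume that interference is absent, and find a term proportional to $\kappa\|W_j\|_4^4$ in the expected loss after one gradient step. Our mechanism comes from the interference, so we compare the two.

**What happens without interference?** If the terms $I_{ij}$ are dropped, stochastic gradient descent updates an encoding by

$$
w\leftarrow w-2\eta\,(\|w\|^2-1+w\cdot\xi)(2w+\xi),\qquad \xi=\sigma\zeta. \tag{1}
$$

At $\|w\|=1$ this is the update they derive.

**Proposition 3.** *Suppose $\sigma>0$ and $\|\xi\|\le1/10$ almost surely. For small $\eta$, the chain (1) preserves the annulus $\frac12\le\|w\|\le2$. If $\pi$ is any weak limit of stationary laws on this annulus as $\eta\to0$, then*
$$
\mathbb E_\pi\frac{\|w\|_4^4}{\|w\|_2^4}=\frac3{m+2}+\frac{6\kappa}{m^2}+O_\kappa(m^{-3}).
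$$

A uniformly random direction gives $3/(m+2)$. So for large $m$, negative kurtosis leaves the encodings slightly *denser* than random. The dynamics do not descend the one-step term.

**What does general noise favor?** Let $a^-$ and $a^+$ be the infimum and supremum of $a(u)$ over unit vectors of all dimensions, and define

$$
g(\alpha,\alpha')=1-\frac{2\sqrt{\alpha\alpha'}}{\alpha+\alpha'} .
$$

**Proposition 4.** *For any $\mathcal D$ and fixed $s>0$, global minimizers with $m\ge n$ satisfy*
$$
\liminf_{n\to\infty}\frac1n\sum_ja_j\ \ge\ a^+-\frac1{2s}-\frac s2\,g(a^-,a^+)^2 .
$$

The sign of the kurtosis does not decide whether the optimum is one-hot. Appendix D gives a law with $\kappa=-1$ whose optimal codes stay away from one-hot. It also gives laws with arbitrarily large $\kappa$ whose optimal codes are arbitrarily close to one-hot on average.

## 5 Discussion and future work

The same network and the same noise law can make polysemanticity either a costly accident or a requirement. Better optimization can remove it in the first case and cannot in the second.

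Our theorems are asymptotic and concern the loss rather than the path of training. The constants in Theorem 2 are small, and it applies only to very large $n$. Its part (c) needs a width near $n$, since with many spare neurons a feature can spread over several private ones.

For bipolar noise we have located the end of the monosemantic phase only between $10^3$ and $10^4$, and we have not treated $s\le1$. It would be interesting to find the exact threshold, and to learn how often training reaches the centered code.

## 6 Impact statement

This is a mathematical study of a toy model. Its conclusions should be tested before being applied to deployed networks.

## References

- Basu Roy Chowdhury, M. and Weiner, E. M. (2026). Effects of sparsity and superposition on loss in simple autoencoders. arXiv:2606.18538.
- Blanc, G., Gupta, N., Valiant, G. and Valiant, P. (2020). Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*.
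- Braverman, M. Sh. (1985). Characteristic properties of normal and stable distributions. *Theory Probab. Appl.* 30.
- Bricken, T., Schaeffer, R., Olshausen, B. and Kreiman, G. (2023). Emergence of sparse representations from noise. *ICML*.
- Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing* 36.
- Elhage, N. et al. (2022). Toy models of superposition. arXiv:2209.10652.
- Friedgut, E., Kalai, G. and Naor, A. (2002). Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.* 29.
- Ivanitskiy, M. I., Jasper, J., King, E. J. and Mixon, D. G. (2026). Towards a mathematical theory of superposition. arXiv:2608.27540.
- Lecomte, V., Thaman, K., Schaeffer, R., Bashkansky, N., Chow, T. and Koyejo, S. (2023). What causes polysemanticity? An alternative origin story of mixed selectivity from incidental causes. arXiv:2312.03096.
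- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Pashakhanloo, F. and Koulakov, A. (2023). Stochastic gradient descent-induced drift of representation in a two-layer neural network. *ICML*.
- Poole, B., Sohl-Dickstein, J. and Ganguli, S. (2014). Analyzing noise in autoencoders and deep networks. arXiv:1406.1831.
- Rankin, R. A. (1955). The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.* 2.
- Scherlis, A. et al. (2022). Polysemanticity and capacity in neural networks. arXiv:2210.01892.
- Szarek, S. J. (1976). On the best constants in the Khinchin inequality. *Studia Math.* 58.

## Appendix A. A lower bound on the loss

Put $x_j=r_j^2-1$, $S_j=u_j\cdot\zeta$ and $d_j^2=1-\|u_j\|_\infty^2$. Then

$$
|r_j-1|\le|x_j|,\qquad \|u_j-p_j\|^2\le2d_j^2,\qquad 1-\|u_j\|_4^4\ge d_j^2 .
$$

Szarek (1976) proved that $a(u)\ge1/\sqrt2$ for every unit $u$ when the noise is bipolar. For general $\mathcal D$, conditioning on the signs and applying Jensen's inequality gives $\mathbb E|\zeta_1|/\sqrt2\le a(u)\le1$.

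The feature benefit satisfies

$$
\tfrac12x_j^2\le B_j\le x_j^2+\sigma^2r_j^2. \tag{2}
$$

For the first bound, with probability at least $\frac12$ the noise does not move the output toward 1. For the second, deleting the ReLU can only increase the error. In particular $\mathcal L$ is coercive, so minimizers exist.

The next lemma replaces each interference term by a linear function of $G_{ij}$. The slopes are chosen so that these functions add up to a square.

**Lemma 5.** *Choose $\theta,\alpha_1,\dots,\alpha_n\in(0,1]$ and set $\gamma_{ij}=\theta(1-g(\alpha_i,\alpha_j))$. Let $U_{ij}\ge0$ be square-integrable random variables with*
$$
2\,\mathbb EU_{ij}=\gamma_{ij}\alpha_j,\qquad A_{ij}:=2\,\mathbb E[U_{ij}S_j]\in[0,1].
$$
*Put $V_{ij}=A_{ij}-\mathbb EU_{ij}^2$. Then*
$$
\mathcal L=\sigma^2\sum_{i\ne j}\Big(V_{ij}-\tau\theta\,\frac{\alpha_i+\alpha_j}2\Big)+\sigma\theta\Big\|\sum_j\sqrt{\alpha_j}\,W_j\Big\|^2+\sum_{i\ne j}\Delta_{ij}+\sum_jH_j, \tag{3}
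$$
*where*
$$
\begin{aligned}
\Delta_{ij}&:=I_{ij}-\sigma\gamma_{ij}\alpha_jG_{ij}-\sigma^2(r_jA_{ij}-\mathbb EU_{ij}^2)\ \ge0,\\
H_j&:=B_j-\sigma\theta\alpha_jx_j+\sigma^2(r_j-1)\sum_{i\ne j}A_{ij}\ \ge\tfrac14x_j^2-\sigma^2(1+s)^2 .
\end{aligned}
$$

*Proof.* For $v\ge0$ we have $z_+^2\ge2vz-v^2$. Taking $z=G_{ij}+\sigma r_jS_j$ and $v=\sigma U_{ij}$ gives $\Delta_{ij}\ge0$. Since $G$ and $\gamma$ are symmetric,

$$
\sum_{i\ne j}\gamma_{ij}\alpha_jG_{ij}=\theta\sum_{i\ne j}\sqrt{\alpha_i\alpha_j}\,G_{ij}=\theta\Big\|\sum_j\sqrt{\alpha_j}W_j\Big\|^2-\theta\sum_j\alpha_j(1+x_j).
$$

Also $\sigma\sum_j\alpha_j=\sigma^2\tau\sum_{i\ne j}(\alpha_i+\alpha_j)/2$. Together these give (3). Finally, (2) gives $H_j\ge\frac12x_j^2-\sigma(1+s)|x_j|$, which implies the stated bound. ∎

The *standard choice* is $\alpha_j=a_j$ and $U_{ij}=\gamma_{ij}(S_j)_+$. By symmetry of $S_j$ it is admissible, with $A_{ij}=\gamma_{ij}$ and $V_{ij}=\gamma_{ij}-\gamma_{ij}^2/2$. Take $\theta=1$, and write $\langle\cdot\rangle$ for the average over $i\ne j$. For every $W$ we obtain

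$$
\ell(W)\ \ge\ \frac12-\frac12\big\langle g(a_i,a_j)^2\big\rangle-\frac\tau n\sum_ja_j-\frac{(1+s)^2}{n-1}. \tag{4}
$$

## Appendix B. Proof of Theorem 1

Throughout this appendix the noise is bipolar, $n$ is large, and constants depend only on $s$. Set

$$
\theta=1-\tau,\qquad \mathcal L_0=\tfrac12n(n-1)\sigma^2\theta^2,\qquad \beta=\theta(s/2-1),\qquad K=1-\beta^2/4 .
$$

We will use $\mathbb E(v\cdot\zeta)^4\le3\|v\|^4$ repeatedly.

### B.1 Three estimates

**Alignment beats splitting.** Let $\alpha,\alpha'\in[1/\sqrt2,1]$, $g=g(\alpha,\alpha')$, $\gamma=\theta(1-g)$ and $y=1-(\alpha+\alpha')/2$. We claim that $g\le0.015$ and

$$
\gamma-\frac{\gamma^2}2-\tau\theta(1-y)\ \ge\ \frac{\theta^2}2+\frac{\tau\theta}8\,y. \tag{5}
$$

Let $h=|\alpha-\alpha'|/(\alpha+\alpha')\le3-2\sqrt2<0.172$. Then $g=1-\sqrt{1-h^2}\le0.504h^2\le0.015$. Since $\max(\alpha,\alpha')\le1$, we have $y\ge h/(1+h)$, and so $g\le0.102y$. The left side of (5), minus $\theta^2/2$, equals

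$$
\tau\theta(y-g)-\tfrac12\theta^2g^2\ \ge\ \theta y\,(0.898\,\tau-0.000765).
$$

This is at least $\tau\theta y/8$ because $\tau\ge10^{-3}$.

**Large $a_j$ forces a one-hot encoding.** We claim that

$$
1-a_j\ge d_j^2/324. \tag{6}
$$

The argument is the one behind the theorem of Friedgut, Kalai and Naor (2002). Let $Q=S_j^2-1$, so that $\mathbb EQ^2=2(1-\|u_j\|_4^4)\ge2d_j^2$. Bonami's lemma gives $\mathbb EQ^4\le81(\mathbb EQ^2)^2$ for any polynomial of degree two in independent signs (O'Donnell, 2014, Chapter 9). Hölder's inequality then yields $(\mathbb E|Q|)^2\ge\mathbb EQ^2/81$. By Cauchy–Schwarz,

$$
(\mathbb E|Q|)^2\le\mathbb E(|S_j|-1)^2\;\mathbb E(|S_j|+1)^2\le8(1-a_j),
$$

and (6) follows.

**Collisions leave slack.** Call an ordered pair $i\ne j$ *colliding* if $p_i=\pm p_j$ and both $\|W_i-p_i\|$ and $\|W_j-p_j\|$ are at most $\frac15$. Let $N$ be the number of such pairs. Each has $|G_{ij}|\ge\frac12$ and $r_j\le\frac65$.

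Consider any choice in Lemma 5 with all $\alpha_j\ge1/\sqrt2$, and a colliding pair.

- If $G_{ij}\le-\frac12$, then $I_{ij}\ge0$ and $\gamma_{ij}\alpha_j\ge0.69\,\theta$ give $\Delta_{ij}\ge0.34\,\sigma\theta-2\sigma^2$.
- If $G_{ij}\ge\frac12$, then Jensen's inequality gives $I_{ij}\ge G_{ij}^2$, so $\Delta_{ij}\ge\frac18$.

Hence

$$
\sum_{i\ne j}\Delta_{ij}\ge\tfrac14\sigma\theta N. \tag{7}
$$

### B.2 The loss of the centered code

Take $W_j=r\sqrt{n/(n-1)}\,(f_j-\frac1n\sum_{i\le n}f_i)$, with $r^2=1+x$ and $x=-\sigma\beta/2$. Then $G_{ij}=-r^2\sigma\tau$. Also $S_j=b\zeta_j+R$, where $b=\sqrt{1-1/n}$ and $R$ is independent of $\zeta_j$ with variance $1/n$.

Now $I_{ij}=\sigma^2r^2\,\mathbb E(b\zeta_j+R-r\tau)_+^2$. The event $\zeta_j=-1$ contributes $O(\mathbb ER^4)=O(n^{-2})$ to this expectation. On the event $\zeta_j=1$ we drop the ReLU. This gives

$$
\frac{I_{ij}}{\sigma^2}\le\frac{r^2}2\Big((1-r\tau)^2+2r\tau(1-b)\Big)+O(n^{-2})=\frac{\theta^2}2+\theta\big(\tfrac12-\tau\big)x+\frac\tau{2n}+O(n^{-2}).
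$$

Summing and using (2),

$$
\min\mathcal L\le\mathcal L_0+n(x^2+\sigma\beta x+\sigma^2)+\frac\sigma2+o(\sigma)=\mathcal L_0+n\sigma^2K+\frac\sigma2+o(\sigma). \tag{8}
$$

### B.3 The price of polysemanticity

Apply (3) with the standard choice and $\theta=1-\tau$. By (5) and (7), every $W$ satisfies

$$
\mathcal L(W)\ge\mathcal L_0+\frac{\sigma\theta}8\sum_j(1-a_j)+\frac{\sigma\theta}4N+\frac14\sum_jx_j^2-C\sigma .
$$

Combining this with (6) and (8),

$$
\mathcal L(W)-\min\mathcal L\ge c\sigma\Big(\sum_jd_j^2+N\Big)+\frac14\sum_jx_j^2-C\sigma. \tag{9}
$$

To bound $\Pi$, replace $W_j$ by $p_j$ if it is within $\frac15$ of $p_j$ and belongs to no colliding pair. Replace every other row by zero. The result has at most one nonzero entry per column. At most $N$ rows belong to colliding pairs, and a row farther than $\frac15$ from $p_j$ has $r_j\le6\|W_j-p_j\|$. Therefore

$$
\Pi(W)\le36\sum_j\|W_j-p_j\|^2+2N\le\sum_j(72x_j^2+144d_j^2)+2N .
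$$

With (9), this proves (b).

### B.4 No feature is exceptional

Now let $W$ be a minimizer. By (9),

$$
\sum_jd_j^2\le C,\qquad N\le C,\qquad \sum_jx_j^2\le C/n. \tag{10}
$$

We will show that centering already uses up the term $\sigma/2$ in (8), which leaves nothing to pay for an exceptional feature.

Fix $0<\delta\le\min(1/10,\sqrt\tau)$. Call $j$ *good* if $d_j\le\delta$, and *bad* otherwise. There are at most $C/\delta^2$ bad indices. Below, $o(1)$ refers to $n\to\infty$ with $\delta$ fixed, and $C$ does not depend on $\delta$.

For bad $j$, keep $\alpha_j=a_j$ and $U_{ij}=\gamma_{ij}(S_j)_+$. For good $j$, take $\alpha_j=1$ and write $S_j=b_jY_j+R_j$. Here $Y_j=p_j\cdot\zeta$, $b_j=\sqrt{1-d_j^2}$, and $R_j$ is symmetric and independent of $Y_j$, with variance $d_j^2$. Let $\bar R_j$ be $R_j$ clipped to $[-\theta/2,\theta/2]$, and set

$$
U_{ij}=\mathbf 1[Y_j=1]\,(\gamma_{ij}+\bar R_j).
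$$

This is admissible, since $U_{ij}\ge0$, $2\mathbb EU_{ij}=\gamma_{ij}$, and $A_{ij}=\gamma_{ij}b_j+\mathbb E[\bar R_jR_j]\in[0,\theta+\delta^2]$.

**The terms $V_{ij}$.** Put $v_j=u_j-p_j$, so that $1-b_j=\frac12\|v_j\|^2$. We have $|R_j-\bar R_j|\le R_j^2/(2\theta)$, $\frac12d_j^2=1-b_j-O(d_j^4)$ and $1-\gamma_{ij}\ge\tau$. For good $j$ it follows that

$$
V_{ij}=\gamma_{ij}b_j-\frac{\gamma_{ij}^2}2+\frac{d_j^2}2-\frac12\mathbb E(R_j-\bar R_j)^2\ \ge\ \gamma_{ij}-\frac{\gamma_{ij}^2}2+\frac\tau2\|v_j\|^2-Cd_j^4 .
$$

By (10), $\sum_{\rm good}d_j^4\le C\delta^2$.

**The terms $H_j$.** By (10), $\max_j|x_j|\to0$. The ReLU in $B_j$ therefore matters only when $\sigma|S_j|\ge\frac12$, and the fourth moment bound gives $B_j=x_j^2+\sigma^2r_j^2-O(\sigma^4)$.

If $i$ and $j$ are both good, then $A_{ij}=\theta+O(\delta^2)$. Also $r_j-1=(\frac12+o(1))x_j$. So, uniformly over good $j$,

$$
H_j=x_j^2+\sigma x_j\big(\beta+O(\delta^2)+o(1)\big)+\sigma^2(1+o(1))\ \ge\ \sigma^2\big(K-C\delta^2-o(1)\big).
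$$

Each bad index has $H_j\ge-C\sigma^2$. Hence $\sum_jH_j\ge n\sigma^2K-\sigma(C\delta^2+o(1))$.

Insert these bounds, with (5) and (7), into (3). Comparing with (8) and dividing by $\sigma$,

$$
\frac12\sum_{\rm good}\|v_j\|^2+\frac\theta8\sum_{\rm bad}(1-a_j)+\frac\theta4N+\theta\Big\|\sum_j\sqrt{\alpha_j}W_j\Big\|^2\le\frac12+C\delta^2+o(1). \tag{11}
$$

**The cost of centering.** The last term on the left of (11) is bounded, and $\sum_j|x_j|\le C$ by (10). So $\|\sum_{\rm good}u_j\|=O_\delta(1)$.

Let $n'$ be the number of good indices. Any two good indices on the same neuron are colliding, so $\|\sum_{\rm good}p_j\|^2=n'+O(1)$. Let $\bar v$ be the mean of $v_j$ over good $j$, and let $\bar p=\frac1n\sum_jp_j$. Then

$$
n'\|\bar v\|^2=1+o(1),\qquad \|\bar v+\bar p\|=O_\delta(1/n).
$$

Since $\sum_{\rm good}\|v_j\|^2=n'\|\bar v\|^2+\sum_{\rm good}\|v_j-\bar v\|^2$, the constant $\frac12$ cancels from (11). Using (6), we get

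$$
\sum_{\rm good}\|v_j-\bar v\|^2+\sum_{\rm bad}\|v_j\|^2+N\le C\delta^2+o(1).
$$

Together with (10) and $\|\bar p\|\to0$, this gives $\sum_j\|W_j-p_j+\bar p\|^2\le C\delta^2+o(1)$. As $\delta$ is arbitrary, the sum tends to zero.

In particular $\max_j\|W_j-p_j\|\to0$, so $N$ eventually counts every pair on a common neuron. For small $\delta$ and large $n$ we have $N<1$, so there is no such pair. This proves (a). ∎

## Appendix C. Proof of Theorem 2

### C.1 Non-Gaussian noise distinguishes two shapes

We first show that $a^-<a^+$. Characterizations of this kind are classical (Braverman, 1985), and we include a short proof.

Suppose $a$ is constant, and let $Z$ be an independent standard normal. Apply the central limit theorem to vectors with one fixed coordinate and many equal small ones. Bounded second moments give uniform integrability, so

$$
\mathbb E|\zeta_1+tZ|=\sqrt{2/\pi}\,\sqrt{1+t^2}\qquad(t>0).
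$$

Since $\frac{d}{dt}\mathbb E|y+tZ|=\sqrt{2/\pi}\,e^{-y^2/(2t^2)}$, differentiating gives $\mathbb Ee^{-\zeta_1^2/(2t^2)}=t/\sqrt{1+t^2}$. Thus $\zeta_1^2$ and $Z^2$ have the same Laplace transform. By symmetry, $\zeta_1$ is Gaussian.

### C.2 Any shape fits without extra neurons

Let $u\in\mathbb R^k$ be a unit vector. We use the Jordan–Wigner matrices $E_1,\dots,E_k$, indexed by $\omega\in\{0,1\}^k$. The matrix $E_l$ flips bit $l$ and multiplies by $(-1)^{\omega_1+\dots+\omega_{l-1}}$.

These are symmetric signed permutation matrices with disjoint supports. They square to the identity and anticommute. So $\sum_lu_lE_l$ is orthogonal, and each of its rows is $u$ up to signs, order and padding by zeros.

Repeat this block along the diagonal, and fill the remainder with basis vectors. In any dimension this gives an orthonormal basis in which all but fewer than $2^k$ vectors $q$ have $\phi_q=\phi_u$.

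### C.3 The split code

Fix $u,u'$ with $a:=a(u)>a':=a(u')$. Split $[n]$ into sets $P,P'$ of sizes $n/2+O(1)$. Apply C.2 with $u$ on the coordinates in $P$, and with $u'$ on those in $P'$. This gives orthonormal vectors $q_1,\dots,q_n$ on $n$ neurons.

Let $\bar q,\bar q'$ be the two group means, and let $z=\bar q/\|\bar q\|$. For constants $t>0$ and $\rho\in(0,1)$, set

$$
W_j=q_j-\bar q+\rho\sqrt{\sigma t}\,z\quad(j\in P),\qquad W_j=q_j-\bar q'-\sqrt{\sigma t}\,z\quad(j\in P').
$$

The vector $z$ is orthogonal to the centered vectors of both groups. So $G_{ij}/\sigma$ equals $\rho^2t-2\tau+o(1)$ within $P$, equals $t-2\tau+o(1)$ within $P'$, and equals $-\rho t$ across the groups.

These estimates are uniform for $1\le s\le\sqrt n$. In that range we also have $x_j=O(\sigma)$ and $\|W_j-q_j\|=O(\sqrt\sigma)=o(1)$. By (2), the feature benefit terms contribute $o(1)$ to $\ell$. Hence

$$
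\ell(W)=\tfrac14\big[\phi_u(\rho^2t-2\tau)+\phi_u(-\rho t)+\phi_{u'}(-\rho t)+\phi_{u'}(t-2\tau)\big]+o(1).
$$

We claim that there are $\Gamma>0$ and $s_1\ge1$ such that, for large $n$,

$$
\min\ell\le\tfrac12-\tau-\Gamma\qquad(s_1\le s\le\sqrt n). \tag{12}
$$

*General noise.* The function $\phi_u$ is increasing and satisfies $\phi_u(y)\le\frac12+a(u)y+y^2$. With $\rho=(a+a')/(2a)$ we get

$$
\ell(W)\le\frac12-\frac{(a-a')^2}{16a}\,t+t^2+o(1).
$$

Choosing $t$ small and then $s_1$ large gives (12).

*Bipolar noise.* Take $u=(1)$ and $u'=(1,1)/\sqrt2$. For $|y|\le1$,

$$
\phi_u(y)=\tfrac12+y+\tfrac12y^2,\qquad \phi_{u'}(y)=\tfrac12+\tfrac{y}{\sqrt2}+\tfrac14y^2+\tfrac12y_+^2 .
$$

Take $\rho=0.85$, $t=0.007$ and $\tau\le10^{-4}$. Then $2\tau<\rho^2t$, so

$$
\begin{aligned}
\ell(W)&\le\frac12-\frac{1+2^{-1/2}}2\,\tau+\frac14\Big[t(\rho-1)(\rho-2^{-1/2})+t^2\Big(\frac{\rho^4}2+\frac{3\rho^2}4+\frac34\Big)\Big]+o(1)\\
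&\le\frac12-0.853\,\tau-1.8\cdot10^{-5}.
\end{aligned}
$$

This gives (12) with $s_1=10^4$ and $\Gamma=3\cdot10^{-6}$.

### C.4 Every near-optimal code is split

Let $W$ be as in the theorem, with $c$ small. By (12), $\ell(W)\le\frac12-\tau-\Gamma+c/2$. The last term of (4) has size at most $8c^2$, so (4) gives $\langle g(a_i,a_j)^2\rangle\ge\Gamma$.

**(a)** We have $g(a_i,a_j)\le|a_i-a_j|/(2a^-)$. So the $a_j$ have empirical variance at least some $c_1>0$ that does not depend on $c$. Moreover $\big|a_j-\mathbb E|\zeta_1|\big|\le\|u_j-p_j\|\le\sqrt2\,d_j$. Hence

$$
\sum_j(1-\|u_j\|_4^4)\ge\sum_jd_j^2\ge c_1n/2. \tag{13}
$$

**(b)** Use $z_+^2\ge2vz-v^2$ with $v=\sigma(S_j)_+$ to get $I_{ij}\ge\sigma a_jG_{ij}+\sigma^2(r_j-\frac12)$. We also have

$$
\sum_{i\ne j}a_jG_{ij}\ge-2n\|W\|_{\rm op}^2,\qquad B_j+\sigma s(r_j-1)\ge-\tfrac12\sigma^2s^2 .
$$

Therefore $\ell(W)\ge\frac12-2\|W\|_{\rm op}^2/s-c^2$. For small $c$, this gives $\|W\|_{\rm op}^2\ge\Gamma s/4$.

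**(c)** Assign each neuron to a feature with the largest absolute weight on it. Let $J_0$, $J_1$ and $J_2$ be the sets of features that receive no neuron, one neuron, and at least two. Counting neurons gives $|J_2|\le m-n+|J_0|$. By the definition of $\Pi$,

$$
\Pi(W)\ge\sum_{J_0}r_j^2+\sum_{J_1}r_j^2d_j^2\ge|J_0|+\sum_{J_1}d_j^2-\sum_j|x_j| .
$$

By (2), $\sum_jx_j^2\le2\mathcal L(W)\le4s^2\le4c^2n$, so $\sum_j|x_j|\le2cn$. It follows that

$$
\sum_jd_j^2\le2|J_0|+\sum_{J_1}d_j^2+m-n\le2\Pi(W)+5cn .
$$

For $c\le c_1/14$, (13) now gives $\Pi(W)\ge cn$.

**Gaussian noise.** Here $a$ is constant, so (4) gives $\min\ell\ge\frac12-\tau-o(1)$ for fixed $s$. The code $W_j=f_j$ has $\ell=\frac12+o(1)$. Given any $c>0$, fix $s$ sufficiently large and let $n\to\infty$. This code is then within a factor $1+c$ of optimal, and it violates (a), (b) and (c). ∎

## Appendix D. General noise at fixed load

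**Proof of Proposition 4.** Fix a unit vector $u$. Build $q_1,\dots,q_n$ from it as in C.2, and center them. As in C.3, the resulting code has

$$
\ell\to\phi_u(-\tau)=\tfrac12\mathbb E(|u\cdot\zeta|-\tau)_+^2\le\tfrac12-a(u)\tau+\tfrac12\tau^2 .
$$

Compare this with (4), using $g(a_i,a_j)\le g(a^-,a^+)$, and let $a(u)\to a^+$. ∎

**Negative kurtosis without one-hot codes.** Let $\zeta_1=(Y+Y')/\sqrt2$ for independent signs $Y,Y'$. Then $\kappa=-1$ and $a(f_1)=1/\sqrt2$. Szarek's inequality gives $a^-=1/\sqrt2$, so $g(a^-,a^+)\le0.015$. The central limit theorem gives $a^+\ge\sqrt{2/\pi}$.

At $s=50$, Proposition 4 yields $\liminf\frac1n\sum_ja_j>0.78$. Thus the average of $\|u_j-p_j\|$ eventually exceeds $0.07$.

**Nearly one-hot codes with large positive kurtosis.** Add $MY'$ to $Y$ with probability $M^{-3}$, and rescale to variance 1. As $M\to\infty$, we have $\kappa\to\infty$ and $\varepsilon:=\|\zeta_1-Y\|_{L^2}\to0$.

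Take $s=2$. For any $W$, the values of $\sqrt{\ell(W)}$ under this noise and under bipolar noise differ by at most $\varepsilon\|W\|_F/\sqrt{n-1}$. By (2), minimizers for either noise have $\|W\|_F^2=n+o(n)$. So a minimizer for the new noise has bipolar loss within $O(\varepsilon)$ of optimal. By (9), it has $\frac1n\sum_jd_j^2\le C\varepsilon+o(1)$.

## Appendix E. Stationary behavior without interference

We prove Proposition 3 by computing the drift at order $\eta^2$, in the spirit of Blanc et al. (2020) and Pashakhanloo and Koulakov (2023). Write $x=\|w\|^2-1$ and $\epsilon=x+w\cdot\xi$, and let $w^+$ be the next iterate.

**The radius.** We have

$$
\|w^+\|^2-\|w\|^2=-4\eta\epsilon\,(2\|w\|^2+w\cdot\xi)+O(\eta^2).
$$

For small $\eta$, this is positive when $\|w\|\in[\frac12,\frac34]$ and negative when $\|w\|\in[\frac32,2]$. Steps have size $O(\eta)$, so the annulus is preserved. Stationary laws exist by compactness and continuity.

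The increment has mean $-8\eta\|w\|^2(x+\sigma^2/2)+O(\eta^2)$. Stationarity of $(x+\sigma^2/2)^2$ then shows that its mean is $O(\eta)$. So $\pi$ is supported on $x=-\sigma^2/2$.

**The direction.** Let $F$ be smooth and homogeneous of degree zero. Then $F(w^+)=F(w-h\xi)$, where

$$
h=\frac{2\eta\epsilon}{1-4\eta\epsilon}=2\eta\epsilon+8\eta^2\epsilon^2+O(\eta^3).
$$

Both $\mathbb E[\epsilon\xi]=\sigma^2w$ and $\mathbb E[\epsilon^2\xi]=2x\sigma^2w$ are orthogonal to $\nabla F$. Moreover $w^{\mathsf T}\nabla^2F\,w=0$, and

$$
\mathbb E[\epsilon^2\xi\xi^{\mathsf T}]=x^2\sigma^2I+\sigma^4\big(\|w\|^2I+2ww^{\mathsf T}+\kappa\,\mathrm{diag}(w_k^2)\big).
$$

Let $\Delta_S$ be the spherical Laplacian and let $T=\sum_kw_k^2\partial_k^2$. Taylor's formula gives

$$
\mathbb EF(w^+)-F(w)=2\eta^2\sigma^4(\chi\,\Delta_SF+\kappa\,TF)+O(\eta^3),\qquad \chi=1+\frac{x^2}{\sigma^2\|w\|^2}.
$$

Hence $\mathbb E_\pi[\chi\Delta_SF+\kappa TF]=0$. On the support of $\pi$, $\chi$ is the constant $1+\sigma^2/(4-2\sigma^2)$. This is $1+O(1/m)$, because $m\sigma^2\le1/100$.

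Now take $F_q=\sum_kw_k^{2q}/\|w\|^{2q}$. Direct differentiation gives

$$
\Delta_SF_2=12-4(m+2)F_2,\qquad \Delta_SF_3=30F_2-6(m+4)F_3,
$$
$$
TF_q=4q\big[(q-1)F_q-2qF_{q+1}+(q+1)F_2F_q\big].
$$

In particular $|TF_q|\le C_qF_q$. The stationarity equations for $q=2$ and $q=3$ therefore give, in turn,

$$
\mathbb E_\pi F_2=3/m+O_\kappa(m^{-2}),\qquad \mathbb E_\pi F_3=O_\kappa(m^{-2}).
$$

By Cauchy–Schwarz, $F_2^2\le F_3$. The equation for $q=2$ now reads

$$
(m+2)\,\mathbb E_\pi F_2-3=\frac{2\kappa}\chi\,\mathbb E_\pi\big[F_2-4F_3+3F_2^2\big]=\frac{6\kappa}m+O_\kappa(m^{-2}),
$$

which proves the proposition. ∎
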